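# Sharp Limits of Consolidated Cross-Validation for Support Vector Machines with the Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how tightly the bias (intercept) of the support vector machine (SVM) can be bounded over all folds of leave-one-out cross-validation (LOOCV). Take $n$ i.i.d. samples, a kernel bounded by one, and $L$ tuning parameters in $[\lambda,1]$ with $\lambda\ge1/n$. The expected largest change of the bias is $O(\min\{L(n\lambda)^{-1/2},(n\lambda)^{-1/4}\})$. For small $\lambda$ and large $n\lambda$, the radial kernel attains this rate on geometric grids in $[\lambda,2\lambda]$.

We deduce the worst-case uniform error of LOOCV as an estimate of the hinge risk, for fixed small $\lambda$. Its exact order is $\min\{Ln^{-1/2},n^{-1/4}\}$ on these grids, and $n^{-1/(2d+2)}$ when a fixed number $d$ of bandwidths are tuned. Without the bias, both errors are $O(\sqrt{\log n/n})$. The worst-case distributions depend on $n$ and on the tuning set.

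## 1 Introduction

This paper studies the kernel SVM with an unpenalized bias, the form solved by standard software such as LIBSVM (Chang and Lin, 2011). LOOCV assesses this classifier by refitting it once for every sample and every tuning parameter. Wang and Yang (2022) accelerated the procedure by *consolidation*: they bound all the refitted classifiers at once and remove the samples whose coefficients are determined by the bounds.

Without the bias, consolidation rests on uniform stability, since deleting a sample moves the fit by $O(1/(n\lambda))$ (Bousquet and Elisseeff, 2002). With the bias, the main obstacle is to bound $|\hat\beta-\hat\beta^{[-j]}|$, the change of the bias when sample $j$ is deleted, for all $j$. Wang and Yang (2022) compute such a bound in two stages. They give no rate for it, and their analysis does not say how small a valid bound could be.

Earlier work shows that the bias behaves differently from the rest of the fit. It can be non-unique (Burges and Crisp, 1999), and it can distort tuning curves (Carmichael and Marron, 2017). Hush et al. (2007) treated the SVM with the bias as an unstable algorithm with a stable part, and derived generalization bounds from that part. When all inputs coincide, the SVM is the majority vote, a classical hard case for cross-validation (Kohavi, 1995; Nachum et al., 2026). Its bias can jump by a constant, but on i.i.d. data the expected jump is only $O(n^{-1/2})$, for all tuning parameters together. We are not aware of an earlier distribution-free rate for the change of the bias.

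Our main contribution is to find the sharp rate. For a single $\lambda$, small and with $n\lambda$ large, the best consolidated bound has worst-case order $(n\lambda)^{-1/2}$. This is the square root of the rate without the bias. On a geometric grid, the order grows *linearly* in the number of grid points until it reaches $(n\lambda)^{-1/4}$. A one-stage bound made of two order statistics attains these rates.

The same phenomenon limits exact LOOCV itself, however it is computed. Table 1 gives a preview. With the bias, LOOCV suffers from a curse of dimensionality in the number of tuning parameters.

Table 1: Worst-case expected uniform error of LOOCV for the hinge risk, with radial kernels and fixed small $\lambda$.

| tuning set | with the bias | without the bias |
|---|---|---|
| $L$ geometrically spaced values in $[\lambda,2\lambda]$ | $\Theta(\min\{Ln^{-1/2},n^{-1/4}\})$ | $O(n^{-1/2})$ |
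| $d$ bandwidth parameters in $[1,2]$, $d$ fixed | $\Theta(n^{-1/(2d+2)})$ | $O(\sqrt{\log n/n})$ |

Section 2 develops the one-stage bound and the inequality that controls its width. Section 3 states the sharp rates, and Section 4 constructs the examples that attain them. Section 5 discusses consequences and limitations. The proofs are in the supplemental materials.

## 2 Methodology

### 2.1 The SVM with the Bias and Its Folds

Let $(\mathbf x_i,y_i)$, $i\in[n]=\{1,\dots,n\}$, be i.i.d. from a distribution $P$, with $y_i=\pm1$ and $n\ge12$. Every kernel satisfies $K(\mathbf x,\mathbf x)\le1$, so $|f(\mathbf x)|\le\|f\|$ on its reproducing kernel Hilbert space $\mathcal H_K$. The letters $c,C$ denote positive constants that may change between lines and are absolute unless stated otherwise.

Put $T=2n\lambda$. For $U\subseteq[n]$, the SVM problem is

$$V(U)=\min_{\beta\in\mathbb R,\,f\in\mathcal H_K}\ \sum_{i\in U}\bigl(1-y_i(\beta+f(\mathbf x_i))\bigr)_++\frac T2\|f\|^2. \tag{1}$$

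The choices $U=[n]$ and $U=[n]\setminus j$ give problems (12) and (13) of Wang and Yang (2022). A superscript $[-j]$ refers to the latter, and unmarked quantities refer to the complete data unless a subset is specified.

Write $m_i=y_i(\beta+f(\mathbf x_i))$ for the margins. A pair $(\beta,f)$ is optimal if and only if there are $a_i\in[0,1]$ with

$$\sum_{i\in U}a_iy_i=0,\qquad Tf=\sum_{i\in U}a_iy_iK(\mathbf x_i,\cdot),\qquad a_i=\begin{cases}1&\text{if }m_i<1,\\0&\text{if }m_i>1.\end{cases} \tag{2}$$

The optimal $\hat f$ is unique. So is $N=\sum_i a_i$, the effective number of support vectors, because (2) gives $N=V+T\|\hat f\|^2/2$.

Let $r_i=y_i-\hat f(\mathbf x_i)$ be the residuals, with order statistics $r_{(1)}\le\dots\le r_{(|U|)}$. Let $n_+$ be the number of positive samples in $U$. The objective has derivative $\#\{i:r_i<\beta\}-n_+$ in $\beta$. If both classes are present, the optimal biases therefore form the interval

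$$I=[r_{(n_+)},\,r_{(n_++1)}]. \tag{3}$$

As in LIBSVM, $\hat\beta$ is the midpoint of $I$. Indices of order statistics are truncated to $[1,|U|]$, so for a one-class sample $\hat\beta$ is the common label.

The smallest valid consolidated bound on the change of the bias is

$$W=\max_{j\in[n]}|\hat\beta-\hat\beta^{[-j]}|.$$

### 2.2 A One-Stage Consolidated Bound

We begin with the kernel part. The idea that it remains stable in the presence of the bias is due to Hush et al. (2007). We need a version that keeps the weight $a_j$.

**Lemma 2.1.** *Let $|U|\ge2$, $j\in U$, and let $a$ satisfy (2) on $U$. Then $\|\hat f_U-\hat f_{U\setminus j}\|\le2a_j/T$.*

A deletion thus barely moves the residuals, and it shifts the ranks in (3) by at most one. This suggests defining, from the complete data,

$$\Gamma=[r_{(n_+-1)},\,r_{(n_++2)}],\qquad G=|\Gamma|.$$

**Lemma 2.2.** *Let $T\ge1$. The following hold for every data set.*

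*(1) The intervals $I,I^{[-1]},\dots,I^{[-n]}$ lie in $\Gamma+[-2/T,2/T]$. In particular, $W\le G+2/T$.*

*(2) If $N<8$, then $G\le16/T$. In all cases $G\le16$.*

*(3) $G\le4W+16/T$, and one of the intervals in part (1) has length at least $G/3-6/T$.*

Hence $\Gamma+[-2/T,2/T]$ is a consolidated interval for the bias, of width at most $4W+20/T$. It is computed from the complete-data residuals by selection in $O(n)$ time. It also gives a data reduction rule: if $r_i$ is farther than $4/T$ from $\Gamma$, then $a_i$ has the same value, zero or one, in every fold $j\ne i$.

### 2.3 An Anti-Concentration Inequality

The width $G$ is large only if the two classes of support vectors are almost exactly balanced at a large spacing of the residuals. For $N$ independent signs, balance would have probability $O(N^{-1/2})$. Here the fit itself selects the signs, and it might favor balance. The next theorem limits this effect.

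**Theorem 2.3.** *For every kernel, every $P$, and $1\le T\le2n$,*

$$\mathbb E\Bigl[G\,\min\bigl\{\sqrt{N+T},\,T\bigr\}\Bigr]\le C.$$

The proof is modeled on the $O(\sqrt n)$ bound for the total influence of a monotone Boolean function (O'Donnell, 2014). It replaces the sum of coordinates by a data-dependent score supported on $O(N)$ samples.

**Corollary 2.4.** *For every kernel, every $P$, and $1/(2n)\le\lambda\le1$,*

$$\mathbb EG\le\frac C{\sqrt{n\lambda}},\qquad \mathbb EW\le\frac C{\sqrt{n\lambda}},\qquad \mathbb E|\hat\beta-\hat\beta^{[-1]}|\le C\Bigl(\frac1{\sqrt n}+\frac1{n\lambda}\Bigr).$$

## 3 Sharp Rates over Tuning Parameters

To treat many tuning parameters, we first show that a large $G$ persists under small changes of the problem. Subscripts indicate the value of $T$ or the kernel.

**Lemma 3.1.** *Let $T\ge2$ and $1\le\kappa\le2$. For every data set and all kernels $K,K'$,*

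$$G_{T/\kappa}\ge\frac{G_T}3-2(\kappa-1)-\frac{14}T,\qquad G_{K'}\ge\frac{G_K}3-\frac{2n}T\|K-K'\|_\infty-\frac{10}T.$$

Let $\Lambda_L(\lambda)=\{2^{l/L}\lambda:l=0,\dots,L-1\}$. We now present the main theorem.

**Theorem 3.2.** *Put $w=\min\{L(n\lambda)^{-1/2},(n\lambda)^{-1/4}\}$.*

*(1) Let $1/n\le\lambda\le1$. For every kernel, every $P$, and every nonrandom $\Lambda\subseteq[\lambda,1]$ with $L\le\infty$ elements, $\mathbb E\sup_\Lambda W\le Cw$.*

*(2) Let $K$ be a radial kernel $\exp(-\sigma(x-x')^2)$ on $\mathbb R$, let $C/n\le\lambda\le c$, and let $1\le L<\infty$. There is a distribution $P$ under which $\max_{\Lambda_L(\lambda)}W\ge cw$ with probability at least $c$.*

Part (2) concerns the exact solutions, so it applies to every method of computing a consolidated bound.

We next turn to the accuracy of LOOCV. Let $R$ be the expected hinge loss of $\hat\beta+\hat f$ on a fresh sample, given the data, and let

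$$\mathrm{CV}=\frac1n\sum_{j=1}^n\bigl(1-y_j(\hat\beta^{[-j]}+\hat f^{[-j]}(\mathbf x_j))\bigr)_+.$$

**Theorem 3.3.** *Fix a radial kernel on $\mathbb R$ and $0<\lambda\le c$. For all large $n$ and all $L\ge1$,*

$$\sup_P\ \mathbb E\max_{\Lambda_L(\lambda)}|\mathrm{CV}-R|\asymp\min\{Ln^{-1/2},n^{-1/4}\},$$

*with constants depending only on $\lambda$. The lower bound also holds for the misclassification loss. For the SVM without the bias, the left side (with the hinge loss) is $O(n^{-1/2})$ uniformly in $L$.*

Leave-one-out criteria are also used to tune one bandwidth per feature (Chapelle et al., 2002). Consider

$$K_\theta(\mathbf x,\mathbf x')=\exp\Bigl(-\frac12\sum_{k=1}^d\theta_k(x_k-x_k')^2\Bigr),\qquad\theta\in[1,2]^d.$$

**Theorem 3.4.** *For every $d\ge1$ there is $c_d>0$ such that, for fixed $0<\lambda\le c_d$ and all large $n$,*

$$\sup_P\mathbb E\sup_\theta W\ \asymp\ \sup_P\mathbb E\sup_\theta|\mathrm{CV}-R|\ \asymp\ n^{-1/(2d+2)},$$

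*with constants depending only on $d$ and $\lambda$. The lower bound on the LOOCV error also holds for the misclassification loss. For the SVM without the bias, the middle quantity (with the hinge loss) is $O(\sqrt{\log n/n})$.*

## 4 Worst-Case Examples

The examples make the interval $I$ long at some tuning parameter. This requires equally many support vectors in the two classes, although sampling creates a random imbalance. We cancel the imbalance with $d+1$ *ladders* of samples near the margin. As in the baby-step giant-step method, they act as the digits of a number system. The bias selects one digit and each tuning parameter selects another. Constants in this section and its proofs may depend on $d$.

### 4.1 The Ladder Distribution

Fix a sufficiently small $\varepsilon=\varepsilon(d)>0$. Given $T_0>0$, put $m=T_0/(30d\varepsilon^2)$, and take positive integers $q_0,\dots,q_d$. We assume

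$$C\le m\le n/8,\qquad 2^{-d-1}\sqrt m\le q_0q_1\cdots q_d\le\sqrt m, \tag{4}$$

with $C$ sufficiently large. Let $\mu_0=18(d+1)$ and $\mu_{k+1}=8q_k\mu_k$.

The inputs are $\mathbf x=\varepsilon\mathbf z\in\mathbb R^d$, distributed as in Table 2. There $\mathbf 1=(1,\dots,1)$, and $\mathbf e_k$ is the $k$th unit vector. Probabilities are the expected counts divided by $n$.

Table 2: The ladder distribution. Ladder $k$ has rungs $i=0,\dots,q_k-1$.

| group | label | position $\mathbf z$ | expected count |
|---|---|---|---|
| positive core | $+1$ | $s\mathbf 1$, $s$ uniform on $[2,8]$ | $m$ |
| negative core | $-1$ | $\mathbf 1$ | $m$ |
| ladder $0$, rung $i$ | $-1$ | $\mathbf z_{0,i}=-\varepsilon(i/q_0)\mathbf 1$ | $\mu_0$ |
| ladder $k\ge1$, rung $i$ | $+1$ | $\mathbf z_{k,i}=10d\,\bigl(1+\frac{i/q_k-1/2}{100}\bigr)\mathbf e_k$ | $\mu_k$ |
| remainder | $-1$ | $-\mathbf 1$ | the rest |

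A *cut* $(i_0,\dots,i_d)$ chooses one occupied rung on each ladder. Its set $A$ consists of both cores and, for each $k$, the samples on rungs $0,\dots,i_k$ of ladder $k$.

**Lemma 4.1.** *Under (4), with probability at least $c$, the positive core has at least $m/2$ samples and some cut satisfies*

$$\sum_{i\in A}y_i=0,\qquad|A|\le3m,\qquad\Bigl\|\sum_{i\in A}y_i\mathbf z_i-4m\mathbf 1\Bigr\|_\infty\le\varepsilon m. \tag{5}$$

### 4.2 Aligning the Ladders by Tuning

For a suitable tuning parameter, the margin passes through every ladder at the balanced cut.

**Lemma 4.2.** *Assume (4) and the event of Lemma 4.1. Consider either of the following families of fits.*

*(a) $T=T_0$, and $\theta$ ranges over $[1,2]^d$.*

*(b) $d=1$, $\theta=3/2$, and $T=2^{(l-\lfloor L/2\rfloor)/L}T_0$ for $l=0,\dots,L-1$, where $q_1=1$ or $L\ge1000q_1$.*

*Then some fit in the family has $t:=|I|\ge c/\max_kq_k$ and*

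$$W\ge\frac t4,\qquad \mathrm{CV}-\hat R\ge\frac{mt}{8n},\qquad \mathrm{CV}_{01}-R_{01}\ge\frac{mt}{6n}-\zeta.$$

*Here $\hat R$ is the average training hinge loss, the subscript $01$ denotes the loss $1\{\text{margin}\le0\}$, and $\zeta\ge0$ is a random variable with $\mathbb E\zeta\le Cn^{-1/2}$.*

## 5 Discussions and Extensions

We have found the worst-case size of a consolidated bound for the SVM bias, and the resulting accuracy of LOOCV over a tuning set.

**Consequences for the two-stage procedure.** Lemma 3.4 of Wang and Yang (2022) accounts for a deletion by a term that is at least $\sqrt{W/(2n\lambda)}$ for the radial kernel. In the examples of Theorem 3.2, with constant probability, this term is at least of order $(n\lambda)^{-3/4}$ for one $\lambda$, and $(n\lambda)^{-5/8}$ somewhere on a fine grid. No improvement of their first stage can change this. Lemma 2.1 replaces the term by $1/(n\lambda)$.

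**Freezing the bias.** Suppose each held-out sample is scored by $\hat\beta+\hat f^{[-j]}$. By Lemma 2.1 and (12) below, the resulting estimate obeys the bounds in the last column of Table 1.

**Limitation.** The worst-case distributions depend on $n$ and on the tuning set. The large errors in our examples are overestimates, so they do not imply that the model selected by LOOCV is poor. We prove no upper bound for the misclassification loss. We also do not know whether the term $1/(n\lambda)$ in the single-fold bound of Corollary 2.4 is necessary.

# Supplemental Materials

## A Technical Proofs

### A.1 Proof of Lemma 2.1

Use primes for $U\setminus j$, with $a_j'=0$. Put $h=\hat f-\hat f'$, $b=\hat\beta-\hat\beta'$, and $p_i=y_i(a_i-a_i')$. By (2), $\sum_ip_i=0$ and $Th=\sum_ip_iK(\mathbf x_i,\cdot)$. Also $p_i(h(\mathbf x_i)+b)\le0$ for $i\ne j$.

Let $\bar b$ be the point of $[-\|h\|,\|h\|]$ nearest to $b$. If $b>\|h\|$, then for $i\ne j$ we have $p_i\le0$ and $h(\mathbf x_i)+\bar b\ge0$. The case $b<-\|h\|$ is symmetric. So in all cases $p_i(h(\mathbf x_i)+\bar b)\le0$ for $i\ne j$, and

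$$T\|h\|^2=\sum_ip_i\bigl(h(\mathbf x_i)+\bar b\bigr)\le p_j\bigl(h(\mathbf x_j)+\bar b\bigr)\le2a_j\|h\|.\qquad\square$$

### A.2 Proof of Lemma 2.2

We first record some facts about any subset $U$. For $v\in\mathbb R$, define

$$g_i(v)=y_i1\{y_i(r_i-v)>0\},\qquad\ell_\pm(v)=\#\{i:g_i(v)=\pm1\},\qquad D=\ell_+-\ell_-.$$

Statements about these functions are understood up to finitely many $v$. We have $D(v)=n_+-\#\{i:r_i<v\}$.

By (2), each class has total weight $N/2$. Hence $\ell_-\le N/2\le\ell_+$ for $v<\hat\beta$, and the reverse holds for $v>\hat\beta$. The total hinge loss equals $\int_{\hat\beta}^\infty\ell_++\int_{-\infty}^{\hat\beta}\ell_-$, and it also equals $N-T\|\hat f\|^2$. These facts and (2) give

$$\min\ell_\pm\le\frac N2\le\max\ell_\pm,\qquad\int\min\ell_\pm\le N,\qquad V\le N\le2V,\qquad\|\hat f\|\le\frac NT. \tag{6}$$

For the complete data, it follows that

$$|D|\le1\quad\text{and}\quad|\ell_\pm-N/2|\le1\qquad\text{on }\Gamma. \tag{7}$$

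**Proof of (1).** Delete $j$ without refitting. The new $k$th order statistic lies in $[r_{(k)},r_{(k+1)}]$, and $n_+$ decreases by zero or one. So the interval (3) stays in $\Gamma$. By Lemma 2.1, refitting moves each residual, and hence each order statistic, by at most $2/T$.

**Proof of (2).** Suppose $N<8$. The larger class, say the negative one, has at least six members, while $\ell_-<5$ on $\Gamma$. Every point of $\Gamma$ is therefore at most some negative-class residual, and so at most $-1+\|\hat f\|$. It is also at least $r_{(1)}\ge-1-\|\hat f\|$. Thus $G\le2\|\hat f\|\le16/T$. If $N\ge8$, then $\min\ell_\pm\ge3N/8$ on $\Gamma$, and (6) gives $G\le8/3$.

**Proof of (3).** By part (2) we may assume $N\ge8$ and $G>0$. Then $\ell_\pm\ge3$ on $\Gamma$, so no index is truncated, and some positive sample has residual at least $r_{(n_++2)}$. In its fold, the endpoints of (3) are within $2/T$ of $r_{(n_+-1)}$ and $r_{(n_+)}$. Symmetrically, another fold has endpoints within $2/T$ of $r_{(n_++1)}$ and $r_{(n_++2)}$.

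The midpoints of these two intervals differ by at least $G/2-4/T$ and at most $2W$, which proves the first claim. One of the three spacings that make up $\Gamma$ has length at least $G/3$, which proves the second. $\square$

### A.3 Proof of Theorem 2.3

Fix $M\in\{1,2,4,\dots\}$. Put $\tau=\min\{1,M/T\}$ and $\mathcal E_M=\{M<N\le820M\}$. We prove

$$\mathbb E\bigl[G\,1\{8M\le N<16M\}\bigr]\le C\Bigl(\frac\tau{\sqrt M}+\frac1T\Bigr)\mathbb P(\mathcal E_M). \tag{8}$$

This suffices. Indeed, $\min\{\sqrt{16M+T},T\}(\tau/\sqrt M+1/T)\le C$ and $\sum_M\mathbb P(\mathcal E_M)\le10$, while Lemma 2.2(2) handles $N<8$.

**Step 1: a window around the bias.** For $|U|\ge n-2$, define the interval

$$J=\{v:\ M<\ell_+(v)\le11M,\ \ M<\ell_-(v)\le11M\}.$$

Call $i\in U$ *active* if $g_i\ne0$ on a part of $J$ of positive length. Since $\ell_\pm$ are monotone, at most $22M$ samples are active.

Suppose $|J|>0$. Then each class has more than $M$ samples with $|g_i|=1$ throughout $J$. By (6), $2M<N(U)\le22M$ and $|J|\le22$. If $|U|>22M$, the larger class has residuals on both sides of each point of $J$, so $|J|\le2\|\hat f_U\|\le44M/T$. Otherwise $T\le2n\le3|U|\le66M$. In both cases $|J|\le C\tau$.

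For any $U$ and $j\in U$, evaluate (1) on $U$ at the solution for $U\setminus j$. Since $|\hat\beta|\le1+\|\hat f\|$ for every fit,

$$V(U\setminus j)\le V(U)\le V(U\setminus j)+2+2\|\hat f_{U\setminus j}\|.$$

With (6) and $T\ge1$, this gives $N(U)\le6N(U\setminus j)+4$ and $N(U)\le2N([n])$. Consequently, outside $\mathcal E_M$ we have $|J|=0$ for every $U$ with $|U|\ge n-2$. On $\mathcal E_M$ we have $N(U)\le CM$ for every $U$.

**Step 2: stable averages over the window.** Let $\chi$ vanish outside $(M,11M)$, equal one on $[2M,10M]$, and be linear in between. Let $\psi(x)=\max\{-2,\min\{2,x\}\}$. For each $U$, define

$$\omega=\chi(\ell_+)\chi(\ell_-),\qquad S=\int\omega,\qquad u_i=\int\omega g_i,\qquad F=\frac1S\int\omega\,\psi(D),$$

with $F=0$ if $S=0$. The weight $\omega$ vanishes outside $J$. Hence $|F|\le2$, $|u_i|\le S\le C\tau$, and $u_i=0$ unless $i$ is active.

Let $|U|\ge n-1$ and $j\in U$, and use primes for $U\setminus j$. Put $Q_j=\int\omega\,\psi(D-g_j)$. We claim that, for $i\ne j$,

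$$|S'-S|+|u_i'-u_i|+|S'F'-Q_j|\le\frac CT\bigl(a_j+1\{j\text{ active in }U\}\bigr). \tag{9}$$

First delete $j$ without refitting. Then $D$ becomes $D-g_j$, and $\omega$ changes pointwise by at most $|g_j|1_J/M$. The integral of this bound is zero if $j$ is inactive, and at most $C\tau/M\le C/T$ otherwise.

Now refit, which moves each residual by at most $2a_j/T$. Each of $\chi(\ell_+)$, $\chi(\ell_-)$, $\psi(D)$, and $g_i$ is a step function that jumps at the order statistics of the residuals of a fixed set of samples. The jump sizes depend only on rank, and their absolute values sum to at most 4. Each factor therefore changes by at most $8a_j/T$ in $L^1(\mathbb R)$. All factors are bounded by 2, so (9) follows.

Note also that, for each $j$, at most $44M$ indices $i$ have $u_i'\ne u_i$.

**Step 3: a large $G$ forces a large correlation.** For distinct $i,j\in[n]$, let

$$X_{ij}=\bigl(F^{[-j]}-F^{[-i]}\bigr)\bigl(u_i^{[-j]}-u_j^{[-i]}\bigr).$$

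We claim that

$$\sum_{i\ne j}X_{ij}\ge nM\Bigl(\int_\Gamma\omega-\frac CT1_{\mathcal E_M}\Bigr). \tag{10}$$

Both sides vanish outside $\mathcal E_M$. By Step 2, replacing the second factor of every $X_{ij}$ by $u_i-u_j$ changes the sum by at most $CnM/T$. If $S=0$, this already proves (10).

If $S>0$, then (9) gives $|F^{[-j]}-Q_j/S|\le C/(TS)$. Moreover $\sum_{i,j}|u_i-u_j|\le44nMS$. Therefore

$$\sum_{i\ne j}X_{ij}\ge\frac1S\sum_{i\ne j}(Q_j-Q_i)(u_i-u_j)-\frac{CnM}T.$$

For each pair, either $g_i\ge g_j$ everywhere or $g_i\le g_j$ everywhere. Since $\psi$ is nondecreasing, every term of the last sum is nonnegative.

For each $j$, more than $M$ samples $i$ of the opposite class satisfy $|g_i-g_j|\ge1$ throughout $J$. For these, $|u_i-u_j|\ge S$. By (7), $\psi(D-g_j)-\psi(D-g_i)=g_i-g_j$ on $\Gamma$, so also $|Q_j-Q_i|\ge\int_\Gamma\omega$. This proves (10).

**Step 4: the correlation is small in expectation.** Let $U=[n-1]$. Let $\mathbb E_i$ integrate out sample $i$, and put $\Pi_i=\mathrm{Id}-\mathbb E_i$. These operators are commuting orthogonal projections in $L^2$. Define the score $\delta=\sum_{i\in U}\Pi_iu_i(U)$.

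Given all samples except $i$ and $n$, the pairs $(F^{[-n]},u_i^{[-n]})$ and $(F^{[-i]},u_n^{[-i]})$ are i.i.d. Hence $\mathbb EX_{in}=2\,\mathbb E[F(U)\,\Pi_iu_i(U)]$. By exchangeability, and because $F(U)$ vanishes outside $\mathcal E_M$,

$$\mathbb E\sum_{i\ne j}X_{ij}=2n\,\mathbb E[F(U)\delta]\le4n\sqrt{\mathbb P(\mathcal E_M)\,\mathbb E\delta^2}. \tag{11}$$

We bound $\mathbb E\delta^2$ by a second-moment argument in the style of Rogers and Wagner (1978). Writing $u_i=u_i(U)$, we have for $i\ne k$

$$\mathbb E[\Pi_iu_i\cdot\Pi_ku_k]=\mathbb E[\Pi_i\Pi_ku_i\cdot\Pi_i\Pi_ku_k]\le\tfrac12\bigl(\|\Pi_ku_i\|_2^2+\|\Pi_iu_k\|_2^2\bigr).$$

Since $u_i(U\setminus k)$ does not depend on sample $k$, we have $\|\Pi_ku_i\|_2\le\|u_i(U)-u_i(U\setminus k)\|_2$. Thus

$$\mathbb E\delta^2\le\mathbb E\sum_iu_i^2+\mathbb E\sum_{i\ne k}\bigl(u_i(U)-u_i(U\setminus k)\bigr)^2.$$

Both sums vanish outside $\mathcal E_M$. On $\mathcal E_M$ the first is at most $CM\tau^2$. By Step 2, the second is at most $44M\cdot CT^{-2}(N(U)+22M)\le CM^2/T^2$. Hence

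$$\mathbb E\delta^2\le C\bigl(M\tau^2+M^2/T^2\bigr)\mathbb P(\mathcal E_M).$$

Finally, if $8M\le N<16M$, then (7) gives $\omega=1$ on $\Gamma$, so $\int_\Gamma\omega=G$. Combining (10) and (11) yields (8). $\square$

### A.4 Proof of Corollary 2.4

The first two bounds follow from $\min\{\sqrt{N+T},T\}\ge\sqrt T$ and Lemma 2.2(1).

For the third, note that $W\le18/T$ if $N<8$ or $G=0$. Otherwise, by (7), all but at most $N+2$ samples $j$ are either positive with $r_j\le r_{(n_+-1)}$ or negative with $r_j\ge r_{(n_++2)}$. Deleting such a sample without refitting leaves (3) unchanged, so $|\hat\beta-\hat\beta^{[-j]}|\le2/T$. In all cases,

$$\frac1n\sum_j|\hat\beta-\hat\beta^{[-j]}|\le\frac{2NG}n+\frac{18}T.$$

Since $N\le n$, we have $N\le(\sqrt n+n/T)\min\{\sqrt{N+T},T\}$. Theorem 2.3 and exchangeability complete the proof. $\square$

### A.5 Proof of Lemma 3.1

By Lemma 2.2(3), the complete data or some fold has an interval (3) of length $t\ge G/3-6/T$. We may assume $t>0$. No residual lies in its interior, so every margin of this fit satisfies $|m_i-1|\ge t/2$. We keep its weights $a_i$.

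For the first claim, multiply $\hat f$ and $\hat\beta$ by $\kappa$. If $t/2>\kappa-1$, every margin stays on the same side of 1, at distance at least $t/2-(\kappa-1)$. So (2) holds at $T/\kappa$ for an interval of biases of length $t-2(\kappa-1)$. By Lemma 2.2(1), this length is at most $G_{T/\kappa}+8/T$. If $t/2\le\kappa-1$, the claim is trivial.

For the second claim, use $T^{-1}\sum_ia_iy_iK'(\mathbf x_i,\cdot)$. It differs from $\hat f$ by at most $n\|K-K'\|_\infty/T$ everywhere. The same argument gives $t-2n\|K-K'\|_\infty/T\le G_{K'}+4/T$. $\square$

### A.6 Proof of the Upper Bounds in Theorems 3.2–3.4

**Theorem 3.2(1).** Summing Corollary 2.4 over $\Lambda$ gives $CL(n\lambda)^{-1/2}$.

For the other bound, suppose $G_T\ge168/T$. Lemma 3.1 gives $G_{T/\kappa}\ge G_T/6$ for $1\le\kappa\le1+G_T/24$. This range lies in $[1,2]$ because $G_T\le16$. Hence $G_T^2\le C\int_{T/2}^TG_{T'}\,dT'/T'$. By Corollary 2.4,

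$$\mathbb E\sup_{2n\lambda\le T\le2n}G_T^2\le\frac C{(n\lambda)^2}+C\int_{n\lambda}^{2n}\mathbb EG_T\,\frac{dT}T\le\frac C{\sqrt{n\lambda}}.$$

Jensen's inequality and Lemma 2.2(1) give $C(n\lambda)^{-1/4}$.

**The bound on $W$ in Theorem 3.4.** From here on, constants in this subsection may depend on $d$ and $\lambda$. Differentiation gives $\|K_\theta-K_{\theta'}\|_\infty\le\|\theta-\theta'\|_1$. If $G_\theta\ge168/T$, Lemma 3.1 gives $G_{\theta'}\ge G_\theta/6$ on a subset of $[1,2]^d$ of volume at least $cG_\theta^d$. Thus

$$\mathbb E\sup_\theta G_\theta^{d+1}\le CT^{-d-1}+C\int_{[1,2]^d}\mathbb EG_\theta\,d\theta\le Cn^{-1/2},$$

and we conclude as before.

**The LOOCV error.** Every fit satisfies $\|\hat f\|\le\lambda^{-1/2}$ and $|\hat\beta|\le1+\lambda^{-1/2}$. Let $\xi$ be the supremum of $|\hat R-R|$ over all pairs obeying these bounds and all kernels being tuned. Let $\mathbf K$ denote the kernel matrix and $\boldsymbol\epsilon$ a vector of independent random signs. Symmetrization and contraction (Bartlett and Mendelson, 2002) give

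$$\mathbb E\xi\le\frac Cn\Bigl(\sqrt n+\mathbb E\sup_K\sqrt{\boldsymbol\epsilon^\top\mathbf K\boldsymbol\epsilon}\Bigr).$$

For one kernel, the square root has mean at most $\sqrt n$, and it changes by at most 2 when one sign is flipped. For the family $K_\theta$, its square changes by at most $n^2\|\theta-\theta'\|_1$ between $\theta$ and $\theta'$. McDiarmid's inequality and a union bound over a $1/n$-net therefore yield

$$\mathbb E\xi\le Cn^{-1/2}\ \text{ for one kernel},\qquad\mathbb E\xi\le C\sqrt{\log n/n}\ \text{ for the family }K_\theta. \tag{12}$$

The hinge loss is 1-Lipschitz, so Lemma 2.1 gives $|\mathrm{CV}-R|\le W+2/T+\xi$. Without the bias, the argument of Section A.1 with $b=\bar b=0$ gives $|\mathrm{CV}-R|\le2/T+\xi$. These inequalities prove the remaining upper bounds. $\square$

### A.7 Proof of Lemma 4.1

Call a rung of ladder $k$ *good* if it has at least $\mu_k/2$ samples. By Chebyshev's inequality, a rung fails to be good with probability at most $4/\mu_0$. By Markov's inequality, more than half the rungs of a ladder fail with probability at most $8/\mu_0$. Ladder $k$ has more than $2q_k\mu_k$ samples with probability at most $1/\mu_0$. So, with probability at least $1/2$, no ladder has either defect. We condition on ladder counts with this property.

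Let $A_k(i)$ count the samples on rungs $0,\dots,i$ of ladder $k$. Let $\Delta$ be the size of the positive core minus that of the negative core. A cut has $\sum_Ay_i=0$ exactly when

$$\Delta=A_0(i_0)-\sum_{k\ge1}A_k(i_k). \tag{13}$$

Different cuts through good rungs give different right sides. To see this, let $k$ be the largest index at which two such cuts differ. Their values of $A_k$ differ by at least $\mu_k/2$. The lower ladders contribute at most $\sum_{k'<k}2q_{k'}\mu_{k'}\le2\mu_k/7$.

By (4), the right side of (13) thus takes at least $4^{-d-1}\sqrt m$ values. All of them have absolute value at most the total number of ladder samples, which is at most $C\sqrt m$.

The total size of the two cores is conditionally binomial, with mean $(2+o(1))m$ as $m\to\infty$ and success probability at most $1/3$. For large $m$, it lies in $[m,3m]$ and has any prescribed parity with probability at least $1/4$. Given this size, $\Delta$ is a sum of independent random signs. By the de Moivre–Laplace theorem, $\Delta$ takes each integer value in $[-C\sqrt m,C\sqrt m]$ with probability at least $c/\sqrt m$. So (13) has a solution with probability at least $c$.

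The two cores contribute $5m\mathbf 1-m\mathbf 1$ to $\sum_Ay_i\mathbf z_i$ in expectation, and the ladders contribute $O(\sqrt m)$. The remaining assertions therefore fail with probability $o(1)$, by Chebyshev's inequality. $\square$

### A.8 Proof of Lemma 4.2

**The candidate fit.** Take the cut from Lemma 4.1, and define

$$\varphi(\mathbf z)=\frac1T\sum_{i\in A}y_iK_\theta(\varepsilon\mathbf z_i,\varepsilon\mathbf z),\qquad\rho_k=\frac{2\theta_kT_0}{3T}.$$

We consider only $\rho\in[0.9,1.1]^d$. On the box $[-11d,11d]^d$, the kernel values in this sum are $1-O(\varepsilon^2)$. By (5) and the choice of $m$, throughout the box,

$$\partial_k\varphi(\mathbf z)=\frac{\theta_k\varepsilon^2}T\sum_{i\in A}y_i(z_{ik}-z_k)K_\theta(\varepsilon\mathbf z_i,\varepsilon\mathbf z)=\frac{\rho_k}{5d}\bigl(1+O(\varepsilon)\bigr). \tag{14}$$

For ladder $k$, with label $y$, let $I_k$ be the interval with endpoints $y-\varphi(\mathbf z_{k,i_k})$ and $y-\varphi(\mathbf z_{k,i_k+1})$. The formulas in Table 2 also define $\mathbf z_{k,q_k}$. Let $b_k$ be the midpoint of $I_k$. For small $\varepsilon$ and $k\ge1$, (14) gives

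$$|I_0|\ge\frac\varepsilon{10q_0},\qquad|I_k|\ge\frac1{100q_k},\qquad b_k-b_0=2-2\rho_k\gamma_k+O(\varepsilon), \tag{15}$$

where $\gamma_k=1+\frac1{100}\bigl(\frac{i_k+1/2}{q_k}-\frac12\bigr)\in[0.995,1.005]$.

**Alignment.** We show that some member of the family satisfies

$$|b_k-b_0|\le\frac1{400q_k}\qquad\text{for }k=1,\dots,d. \tag{16}$$

In case (a), $b_k-b_0$ is continuous in $\rho$. It is positive on the face $\rho_k=0.9$ and negative on the face $\rho_k=1.1$. The Poincaré–Miranda theorem (Kulpa, 1997) says that $d$ continuous functions on a $d$-dimensional box with this sign pattern have a common zero.

In case (b) with $q_1=1$, take $T=T_0$. Then $\rho_1=\gamma_1=1$, and (16) follows from (15).

In case (b) with $L\ge1000q_1$, note that $\varphi$ is proportional to $\rho_1=T_0/T$. Hence $b_1-b_0=2-\nu\rho_1$ exactly, where $\nu\in[1.98,2.02]$ does not depend on $T$. Some grid value of $\rho_1$ is within $1/L$ of $2/\nu$. There $|b_1-b_0|\le2.02/L\le1/(400q_1)$.

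**Optimality.** By (15) and (16), $\bigcap_{k=0}^dI_k$ has length at least $\frac12\min_k|I_k|\ge c/\max_kq_k$. Let $\beta$ be an interior point of this intersection.

By (14), $\varphi$ increases in every coordinate. So on ladder $k$, the rungs $i\le i_k$ have margin below 1 and the others have margin above 1. Comparison with ladder 0 shows that the negative core has margin below 1 and the remainder has margin above 1. With $\bar\rho$ the average of the $\rho_k$, the positive core has margins

$$\beta+\varphi(s\mathbf 1)=-1+\bar\rho s/5+O(\varepsilon)<1,\qquad2\le s\le8. \tag{17}$$

Thus $a_i=1\{i\in A\}$ satisfies (2). It follows that $\hat f(\varepsilon\mathbf z)=\varphi(\mathbf z)$ and $t\ge c/\max_kq_k$. Since $t\ge c/\sqrt m$ and $T\asymp m$, we also have $t\ge16/T$ for large $m$.

**The folds.** Let $j$ be in the positive core. Then $r_j\ge r_{(n_++1)}$, so (3) and Lemma 2.1 give

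$$\hat\beta^{[-j]}\le r_{(n_+)}+2/T=\hat\beta-t/2+2/T.$$

Hence $W\ge t/4$, and the margin of $j$ falls by at least $t/2-4/T\ge t/4$ when it is held out.

For every sample $j$, optimality shows that its held-out hinge loss is at least $V-V^{[-j]}$, and that $V-V^{[-j]}$ is at least its training loss. Summing over $j$ gives $\mathrm{CV}-\hat R\ge(m/2)(t/4)/n$.

**Misclassification.** The rungs of the cut are occupied, so $I\subseteq I_0\cup I_1$, and $t\le0.025$ by (14). By (17), the increasing function $s\mapsto\hat\beta+\varphi(s\mathbf 1)$ has a zero $s^*\in[4,6]$. By (14), its slope is at most $1/4$.

On the support of $P$, the complete-data fit therefore errs exactly on the positive core with $s\le s^*$. LOOCV errs on every positive core sample with $s\le s^*+t$. The probabilities of these two sets differ by $mt/(6n)$.

Let $\zeta$ be the supremum over $s'$ of the absolute difference between the empirical and true probabilities of $\{\text{positive core},\,s\le s'\}$. The last inequality of the lemma follows, and $\mathbb E\zeta\le Cn^{-1/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality. $\square$

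### A.9 Proof of the Lower Bounds in Theorems 3.2–3.4

**Theorem 3.2(2).** By rescaling the inputs, assume that $K=K_\theta$ with $d=1$ and $\theta=3/2$. Let $T_0=2n\lambda\,2^{\lfloor L/2\rfloor/L}$, so that $m\asymp n\lambda$ and family (b) is the grid $\Lambda_L(\lambda)$. Choose

$$q_1=\max\bigl\{1,\lfloor\min\{L/1000,m^{1/4}\}\rfloor\bigr\},\qquad q_0=\lfloor\sqrt m/q_1\rfloor\ge q_1.$$

Condition (4) holds for $C/n\le\lambda\le c$. By Lemmas 4.1 and 4.2, with probability at least $c$, some grid point has

$$4W\ge t\ge c/q_0\ge c\min\{Lm^{-1/2},m^{-1/4}\}\ge cw.$$

**Theorem 3.3.** Use the same distribution. As $\lambda$ is fixed, $m\asymp n$. By (12) and Markov's inequality, $\xi+\zeta\le Cn^{-1/2}$ except on an event whose probability is at most half that in Lemma 4.1. With constant probability, Lemma 4.2 therefore gives an error of at least

$$c\min\{Ln^{-1/2},n^{-1/4}\}-Cn^{-1/2}$$

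for both losses. This proves the claim when $n$ is large and $L$ exceeds a constant.

For bounded $L$, let $\mathbf x$ be constant and $P(y=1)=1/4$. With probability tending to one, every fit equals $-1$. Then $\mathrm{CV}-R=2(n_+/n-1/4)$ and $\mathrm{CV}_{01}-R_{01}=n_+/n-1/4$. The central limit theorem gives the lower bound $cn^{-1/2}$.

**Theorem 3.4.** Take $T_0=2n\lambda$ and $q_0=\dots=q_d=\lfloor m^{1/(2d+2)}\rfloor$. Condition (4) holds for $\lambda\le c_d$ and large $n$. By Lemmas 4.1 and 4.2(a), with constant probability some $\theta$ has $t\ge cn^{-1/(2d+2)}$. At this $\theta$,

$$W\ge t/4,\qquad\mathrm{CV}-R\ge ct-\xi,\qquad\mathrm{CV}_{01}-R_{01}\ge ct-\zeta.$$

Since $\mathbb E(\xi+\zeta)\le C\sqrt{\log n/n}=o(n^{-1/(2d+2)})$, taking expectations completes the proof. $\square$
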